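# The Cost of Leaving Saddle Points of h(F(x)) with Hessians of the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for minimizing $f=h(F)$ store their second order information in one matrix, usually a Hessian of the Lagrangian. We determine what this costs near saddle points when $h(y_0,y)=|y_0|+\|y\|_p$ on $\mathbb R^{1+m}$ with $1\le p\le2$, which includes the $\ell_1$ norm. A query returns $F$, its Jacobian, and the Hessian of $\lambda^TF$, at any point and for any $\lambda$. The goal is a point that minimizes $f$ to within $\varepsilon\delta^2/2$ on a surrounding ball of some radius $\delta\le\varepsilon/\rho$, where $\rho$ bounds $F'''$. With initial gap $\Delta$, small $\varepsilon$ and sufficiently large dimension $n$, the worst-case number of queries is $\Theta(m\Delta\rho^2/\varepsilon^3)$, even for randomized algorithms. Thus rebuilding all second derivatives of $F$ at every iteration is optimal up to a constant factor. For quadratic $F$, leaving a single saddle point costs $\Theta(\min\{m,n\})$ queries in the worst case. For other norms on $y$, the lower bounds hold with the Dvoretzky dimension in place of $m$.

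## 1 Introduction

We study how much information is needed to get beyond first order stationarity in the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)=h(F(x)),\tag{1.1}$$

where $F$ is smooth and $h$ is a known nonsmooth function. The methods of Fletcher (1982) and Powell (1983) minimize the model

$$h(F(x)+F'(x)s)+\tfrac12s^TBs\tag{1.2}$$

over a trust region. The matrix $B$ usually approximates the Hessian of a Lagrangian $\lambda^TF$.

Our source paper builds on El Hallabi and Tapia (1993). Its General Trust-Region Algorithm allows any regular locally Lipschitz $h$, any trust-region norm, bounded indefinite matrices $B$, and a family of acceptance tests. Its main theorem states that accumulation points are stationary. Its last section suggests that a lenient test should speed the departure from saddle points at which (1.2) has negative curvature. We ask how far any choice of test, norm, radius or matrix can go in this direction.

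When $f$ is smooth, one Hessian exposes a way out of a saddle point. Negative curvature can be reduced to $\varepsilon$ with $O(\varepsilon^{-3})$ Hessians (Nesterov and Polyak (2006)), and this order is optimal (see Chen et al. (2026)). For (1.1) with convex $h$, first order stationarity has a cost with no explicit dependence on the number of components of $F$ (Cartis, Gould and Toint (2011)).

The closest work to ours is Cartis, Gould and Toint (2020). They find approximate second order minimizers of (1.1) in $O(\varepsilon^{-3})$ evaluations, each of which supplies the Hessians of *all* components. Other positive results concern different notions. Hinder and Ye (2018) test the curvature of a barrier function, and Davis, Díaz and Drusvyatskiy (2022) test that of a Moreau envelope, under a smoothness assumption on it.

Some weaknesses of a single matrix are classical. The multiplier in the second order conditions depends on the direction (Ioffe (1979)), and methods based on (1.2) may converge only linearly (Yuan (1984)). Deciding local optimality is also computationally hard (Murty and Kabadi (1987)). These facts do not bound the number of Hessians needed by a method that chooses its multipliers freely and has unlimited computing power. The Hessian lower bounds of Zhang et al. (2026) for minimax problems concern first order stationarity.

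Throughout the paper $m\ge1$, $F:\mathbb R^n\to\mathbb R\times\mathbb R^m$, and

$$h(y_0,y)=|y_0|+\|y\|\tag{1.3}$$

for a norm $\|\cdot\|$ on $\mathbb R^m$. This covers nonlinear $\ell_1$ approximation and exact penalty functions. For the $\ell_p$ norms with $1\le p\le2$ we prove two results, both valid for randomized algorithms.

* There are quadratic maps $F$ with a saddle point of constant negative curvature for which finding any lower point takes $\Omega(\min\{m,n\})$ queries. This is enough, up to a constant factor, to determine $F$ completely.
* For small $\varepsilon$ and large $n$, finding an $\varepsilon$-approximate local minimizer (Definition 2.1) takes $\Theta(m\Delta\rho^2/\varepsilon^3)$ queries. The lower bound exceeds the smooth one by the factor $m$.

The proof hides a direction in a Gaussian tensor by reducing the variance along it. We use truncated likelihood ratios for adaptive queries, an idea of Simchowitz, El Alaoui and Recht (2018). The chaining of randomly rotated stages follows Carmon, Duchi, Hinder and Sidford (2020).

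Section 2 gives definitions and cited tools, and Section 3 gives the upper bound. Section 4 constructs one saddle point, and Section 5 shows that its exit is hard to find. The lower bounds are proved in Section 6.

## 2 Approximate Local Minimizers of f = h(F)

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $P_V$ for the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $\mathcal F(\Delta,\rho)$ be the class of $C^3$ maps $F$ satisfying

$$f(0)-\inf f\le\Delta,\qquad h(F'''(x)[s,s,s])\le\rho|s|^3\quad\text{for all }x,s.$$

**Definition 2.1.** A point $x$ is an *$\varepsilon$-approximate local minimizer* if, for some $\delta\in(0,\varepsilon/\rho]$,

$$f(x+s)\ge f(x)-\tfrac12\varepsilon\delta^2\quad\text{whenever }|s|\le\delta.\tag{2.1}$$

Every local minimizer qualifies. Cartis, Gould and Toint (2020) use (2.1) with $F$ replaced by its second order Taylor polynomial. For our range of radii, this changes the left side by at most $\varepsilon\delta^2/6$. If $f$ is smooth with third derivative bounded by $\rho$, then (2.1) follows from the usual conditions $|\nabla f(x)|\le\varepsilon^2/(6\rho)$ and $\nabla^2f(x)\succeq-(\varepsilon/3)I$.

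**Definition 2.2.** A *query* is a pair $(x,\lambda)\in\mathbb R^n\times\mathbb R^{1+m}$. Its answer is

$$F(x),\qquad F'(x),\qquad \nabla^2(\lambda^TF)(x).$$

An *algorithm* knows $h$ and the parameters of the class. It chooses each query as a measurable function of a random seed and the earlier answers. Its output counts as one more query point.

Any method based on (1.2) is an algorithm in this sense, provided its matrices and tests are computed from such answers. Quasi-Newton updates, correction steps and random perturbations are all allowed.

Let $\kappa$ be the *Dvoretzky dimension* of $\|\cdot\|$: the largest dimension of a subspace on which $\|\cdot\|$ is within a factor 2 of a Euclidean norm. We use three known results.

**Proposition 2.3.**

(a) (Figiel, Lindenstrauss and Milman (1977).) On some subspace of dimension at least $c\kappa$, the norm is within a factor $1.1$ of a Euclidean norm. Always $\kappa\ge c\log m$. For the $\ell_p$ norm, $\kappa\ge cm$ if $1\le p\le2$, and $\kappa\ge cm^{2/p}$ if $p>2$.

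(b) (Candès and Plan (2011), Theorem 2.3.) There is an integer $C_0$ with the following property. Let $M=C_0d$, and let $Z_1,\dots,Z_M$ be independent standard Gaussian elements of the space of symmetric $d\times d$ matrices with the Frobenius inner product. Put $Z(S)=(\langle Z_l,S\rangle)_{l\le M}$. With probability tending to 1 as $d\to\infty$, every symmetric $S$ of rank at most 2 satisfies

$$\tfrac{19}{20}|S|\le M^{-1/2}|Z(S)|\le\tfrac{21}{20}|S|.\tag{2.2}$$

(c) (Lévy's inequality; see Vershynin (2018), Section 5.1.) If $\varphi$ is $L$-Lipschitz on the unit sphere of $\mathbb R^d$ with the uniform measure, then for $s\ge0$,

$$\mathbb E e^{\varphi-\mathbb E\varphi}\le e^{CL^2/d},\qquad \mathbb P(\varphi-\mathbb E\varphi\ge s)\le e^{-cds^2/L^2}.$$

## 3 A Trust-Region Algorithm with All Second Derivatives

The upper bound is a fixed-radius version of the argument of Cartis, Gould and Toint (2020). Set $x=0$ and $\delta=\varepsilon/\rho$.

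STEP 1. Query $x$ with each of the $m+1$ coordinate vectors $\lambda$, obtaining $F''(x)$.

STEP 2. Let $s$ minimize $h(F(x)+F'(x)s+\frac12F''(x)[s,s])$ over $|s|\le\delta$.

STEP 3. If the minimum is at least $f(x)-\varepsilon\delta^2/3$, return $x$. Otherwise replace $x$ by $x+s$ and go to Step 1.

**Proposition 3.1.** For $F\in\mathcal F(\Delta,\rho)$, this algorithm returns an $\varepsilon$-approximate local minimizer after at most $(m+1)(6\Delta\rho^2/\varepsilon^3+1)$ queries.

*Proof.* On the trust region, the model differs from $f(x+s)$ by at most $\rho\delta^3/6=\varepsilon\delta^2/6$. Hence (2.1) holds on termination. Every other iteration lowers $f$ by more than $\varepsilon\delta^2/6=\varepsilon^3/(6\rho^2)$. □

## 4 A Hidden Direction of Negative Curvature

Put $\sigma=1/2000$. Let $\theta\in(0,1/100)$ be an absolute constant, to be fixed in Section 5. Let $d$ exceed a sufficiently large absolute constant, and suppose that $M=C_0d$ is at most the dimension provided by Proposition 2.3(a). There is then a linear map $\iota:\mathbb R^M\to\mathbb R^m$ with

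$$|w|\le\tfrac{19}{20}\sqrt M\,\|\iota w\|\le1.1|w|.\tag{4.1}$$

Let $\mathcal E$ be the event that (2.2) holds and that

$$\sum_l|Z_lb|^2\ge(1-\theta/2)\frac{Md}{2}|b|^2\quad\text{for all }b\in\mathbb R^d.\tag{4.2}$$

For a fixed unit vector $b$, the sum is distributed as $\chi^2_M+\frac12\chi^2_{M(d-1)}$. It differs from its mean $M(d+1)/2$ by more than $\theta Md/8$ with probability at most $2e^{-c\theta^2Md}$. A union bound over a $1/4$-net of size $9^d$ shows that $\sum_lZ_l^2-\frac12M(d+1)I$ has operator norm at most $\theta Md/4$ with probability tending to 1. Thus $\mathbb P(\mathcal E)\ge1/2$ for large $d$.

Draw $Z$ conditioned on $\mathcal E$. Independently, draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Define

$$A_l=Z_l-(1-\sigma)(u^TZ_lu)\,uu^T,\qquad A(b,y)=(b^TA_ly)_{l\le M}.\tag{4.3}$$

By (2.2), $|Z(uu^T)|\le\frac{21}{20}\sqrt M$. The triangle inequality, (2.2) and (4.2) therefore give, for large $d$ and all $b,y$,

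$$|A(b,y)|\le3\sqrt M\,|b||y|,\qquad \sum_l|A_lb|^2\ge(1-\theta)\frac{Md}2|b|^2.\tag{4.4}$$

Now embed $\mathbb R^d$ isometrically as a subspace $E$ of a possibly larger Euclidean space. On that space define

$$p(z)=|P_{E^\perp}z|^2-\tfrac14|z|^2,\qquad Q(z)=\iota A(P_Ez,P_Ez),\qquad q(z)=p(z)+\|Q(z)\|.$$

We call this construction a *block*. A vector $z$ *hits* the block if $z\ne0$ and $(u^Tz)^2\ge|z|^2/4$.

For $z=tu+y\neq0$ with $y\perp u$, define the unit vector

$$\xi(z)=\begin{cases}-y/|y|&\text{if }|y|\ge|z|/10,\\ \operatorname{sign}(t)\,u&\text{otherwise.}\end{cases}\tag{4.5}$$

**Proposition 4.1.** Every block has the following properties.

(a) $|p(z)|\le\frac34|z|^2$ and $\sigma|P_Ez|^2\le\|Q(z)\|\le\frac54|z|^2$.

(b) $q(u)\le-1/5$ and $q(z)\ge-|z|^2/4$. If $z$ does not hit the block, then $q(z)\ge|z|^2/2$.

(c) $q'(z;\xi(z))\le-|z|/80$ for all $z\ne0$.

*Proof.* Write $y=y_1+y_2$ with $y_1\in E$ and $y_2\perp E$. Put

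$$S_0=\sigma t^2uu^T,\quad S_1=t(uy_1^T+y_1u^T),\quad S_2=y_1y_1^T,\quad S=S_0+S_1+S_2.$$

The matrices $S_0,S_1,S_2$ are mutually orthogonal, and their linear combinations have rank at most 2. By (2.2) and (4.1), the seminorm $\nu(\cdot)=\|\iota Z(\cdot)\|$ lies between $|\cdot|$ and $\frac54|\cdot|$ on their span. Moreover $\|Q(z)\|=\nu(S)$.

Part (a) follows from $\sigma|P_Ez|^2\le|S|\le|P_Ez|^2$. Since $|S|\ge|y_1|^2$, we have $q(z)\ge|y|^2-|z|^2/4$. Also $q(u)\le\frac54\sigma-\frac14$. This proves (b).

For (c), first suppose $|y|\ge|z|/10$. The derivative of $S$ in the direction $-y$ is $-S_1-2S_2=-2S+2S_0+S_1$. Sublinearity gives

$$\nu'(S;-2S+2S_0+S_1)\le-2\nu(S)+\nu(2S_0+S_1)\le-\tfrac34|S|+\tfrac52\sigma t^2.$$

Using $t^2\le100|y|^2$, we obtain

$$q'(z;-y)\le-\tfrac34|y_1|^2-2|y_2|^2+\tfrac12|y|^2+250\sigma|y|^2\le-\tfrac18|y|^2.$$

In the other case $|y|<|t|/9$. The derivative of $S$ in the direction $tu$ is $2S_0+S_1$, so

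$$q'(z;tu)\le\tfrac54\big(2\sigma+\sqrt2/9\big)t^2-\tfrac12t^2\le-\tfrac14t^2.$$

Dividing by $|y|$ and by $|t|$, respectively, proves (c). □

## 5 Adaptive Queries to a Gaussian Tensor

Consider the following game on the tensor (4.3). In round $j$, a deterministic player chooses $v_j\in\mathbb R^d$ and $w_j\in\mathbb R^M$ from the earlier answers. The player receives all the vectors $A_lv_j$ and the matrix $\sum_lw_{j,l}A_l$.

**Theorem 5.1.** For a suitable absolute constant $\theta$ and all sufficiently large $d$, put $k=\lfloor\theta^2d\rfloor$. The probability that any of $v_1,\dots,v_k$ hits the block is at most $e^{-cd}$.

*Proof.* Until $\theta$ is fixed at the end, the constants do not depend on it. Let $V_j$ and $\Lambda_j$ be the spans of the first $j$ vectors $v_i$ and $w_i$, respectively. A hit implies, for some $0\le j<k$, the event

$$H_j=\{|P_{V_j}u|^2\le\theta<|P_{V_{j+1}}u|^2\}.$$

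Let $\Gamma_j$ be the event that (4.4) holds for all $b\in V_j$ and all $y$. It is determined by the first $j$ answers, and it is implied by $\mathcal E$. At the cost of a factor 2, it suffices to bound $\sum_j\mathbb P(H_j\cap\Gamma_j)$ when $Z$ is not conditioned on $\mathcal E$. Fix $j$ and write $V=V_j$, $\Lambda=\Lambda_j$.

*Change of measure.* Let $\mathbb P_0$ be the law under which $A$ is standard Gaussian and independent of $u$. Put $a=1-\sigma^2$. For fixed $u$, the tensor (4.3) has density

$$\sigma^{-M}\exp\Big(-\frac{a}{2\sigma^2}|A(u,u)|^2\Big)\tag{5.1}$$

with respect to $\mathbb P_0$. Let $L(u)$ be the conditional $\mathbb P_0$-expectation of (5.1) given the first $j$ answers. These answers determine $V_{j+1}$, so

$$\mathbb P(H_j\cap\Gamma_j)=\mathbb E_0\Big[\mathbf 1_{\Gamma_j}\,\mathbb E_u\big[L(u)\mathbf 1_{H_j}\big]\Big].\tag{5.2}$$

Here $\mathbb E_u$ averages over the sphere with the answers held fixed.

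The answers reveal exactly the component of $A$ orthogonal to $\Lambda^\perp\otimes\operatorname{Sym}(V^\perp)$. Under $\mathbb P_0$, the remaining component is conditionally standard Gaussian. This follows by induction, since each round reveals the projection of the remainder onto a subspace determined by the past.

Write $u=b+y$ with $b\in V$ and $y\perp V$, and put

$$\tau=1-|y|^4\le2|b|^2,\qquad g=P_{\Lambda^\perp}\big(A(b,b)+2A(b,y)\big).$$

Given the answers, $P_{\Lambda^\perp}A(u,u)$ is Gaussian with mean $g$ and covariance $(1-\tau)P_{\Lambda^\perp}$. A scalar $X\sim N(g_1,1-\tau)$ satisfies

$$\mathbb E\big[\sigma^{-1}e^{-aX^2/(2\sigma^2)}\big]=(1-a\tau)^{-1/2}e^{-ag_1^2/(2(1-a\tau))}.$$

Apply this to each coordinate in $\Lambda^\perp$, and bound the factor of each coordinate in $\Lambda$ by $\sigma^{-1}$. For $|b|^2\le\theta$, the inequality $-\log(1-s)\le s+s^2$ on $[0,1/2]$ then gives

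$$L(u)^2\le\sigma^{-2k}(1-a\tau)^{-M}e^{-a|g|^2}\le\sigma^{-2k}e^{4M\theta^2+aY},\qquad Y=M\tau-|g|^2.\tag{5.3}$$

*Cancellation in $Y$.* Both terms of $Y$ can be of order $M\theta$. We show that they cancel to order $M\theta^2$.

Fix answers in $\Gamma_j$, and fix $b$ with $|b|^2\le\theta$. Then $y$ is uniform on the sphere of radius $(1-|b|^2)^{1/2}$ in $V^\perp$. Let $J$ be the matrix of $A(b,\cdot)$. Since $\dim V,\dim\Lambda\le k$, (4.4) gives

$$|P_{\Lambda^\perp}JP_{V^\perp}|^2\ge|J|^2-|P_\Lambda J|^2-|JP_V|^2\ge\Big((1-\theta)\frac d2-18k\Big)M|b|^2.$$

The cross term in $|g|^2$ has mean zero, so

$$\mathbb E_y|g|^2\ge\frac{4(1-\theta)}d|P_{\Lambda^\perp}JP_{V^\perp}|^2\ge2M|b|^2(1-38\theta).$$

Hence $\mathbb E_yY\le76M\theta^2$.

By (4.4), $|g|\le9\sqrt{M\theta}$, and $g$ is $6\sqrt{M\theta}$-Lipschitz in $y$. Thus $Y$ is $108M\theta$-Lipschitz on this sphere. Since $\dim V^\perp\ge d/2$, $M=C_0d$ and $k\le\theta^2d$, Proposition 2.3(c) and (5.3) yield

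$$\mathbb E_u\big[L(u)^2\,\mathbf 1_{\{|P_Vu|^2\le\theta\}}\big]\le e^{C\theta^2d}.\tag{5.4}$$

*Conclusion.* With the answers fixed, $u\mapsto|P_{V_{j+1}}u|$ is 1-Lipschitz and has mean at most $\sqrt{k/d}\le\theta$. It therefore exceeds $\sqrt\theta$ on a set of measure at most $e^{-c\theta d}$. By (5.2), (5.4) and the Cauchy–Schwarz inequality,

$$\mathbb P(H_j\cap\Gamma_j)\le e^{(C\theta^2-c\theta)d/2}.$$

Fix $\theta$ so that $C\theta\le c/2$, and sum over $j<k$. □

The game contains the queries of Definition 2.2. The choice $v=P_Ez$ determines $Q(z)$ and $Q'(z)$. For $\lambda\in\mathbb R^m$, the choice $w=\iota^T\lambda$ determines the whole function $\lambda^TQ$. If $z$ hits the block, so does $P_Ez$.

## 6 Lower Bounds for All Algorithms

In both theorems we fix the seed and bound the probability of success on a random instance. Averaging over the seed then gives one instance on which the randomized algorithm obeys the same bound.

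**Theorem 6.1.** Let $N=\min\{n,\kappa\}\ge C$. For every algorithm there are a quadratic map $F$ and a unit vector $u$ such that:

(a) $f$ has bounded level sets, $f(0)=1$, $F'(0)=0$, and $h(F''[s,s])\le4|s|^2$;

(b) $f(tu)\le1-t^2/5$ for $|t|\le2$;

(c) with probability at least $1-e^{-cN}$, each of the first $\lfloor cN\rfloor$ query points satisfies $f(x)\ge1+|x|^2/2$.

Conversely, $\min\{m,n\}+1$ queries determine any quadratic $F$.

*Proof.* Take one block in $\mathbb R^n$, with a fixed embedding and with $d$ proportional to $N$. Set $F=(1+p,Q)$. Then $f\ge1+q$, with equality where $1+p\ge0$. Parts (a) and (b) follow from Proposition 4.1. Part (c) follows from Proposition 4.1(b) and Theorem 5.1.

For the converse, either query the $m+1$ component Hessians at one point, or query the Jacobian at 0 and at the $n$ coordinate vectors. □

**Remark.** In this example, for every multiplier $\lambda\in\partial h(F(0))$,

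$$u^T\nabla^2(\lambda^TF)u\le2q(u)\le-2/5.$$

Every one of the corresponding models (1.2) therefore has negative curvature. Yet, with high probability, all of the first $\lfloor cN\rfloor$ trial points lie at or above the saddle level, whatever acceptance test is used.

Our main theorem shows that this price may have to be paid throughout a run.

**Theorem 6.2.** Let $h$ be given by (1.3). Suppose that $T_*=\Delta\rho^2/\varepsilon^3\ge C$ and $n\ge CT_*(m+\log T_*)$. For every algorithm there is a $C^\infty$ map $F\in\mathcal F(\Delta,\rho)$ such that, with probability at least $4/5$, none of the first $\lfloor c\kappa T_*\rfloor$ query points is an $\varepsilon$-approximate local minimizer. Moreover, $f$ has bounded level sets, and for all $x,s$,

$$h(F'(x)s)\le C\sqrt{\varepsilon\Delta}\,|s|,\qquad h(F''(x)[s,s])\le C\varepsilon|s|^2.$$

For the $\ell_p$ norms with $1\le p\le2$ we have $\kappa\ge cm$, so this matches Proposition 3.1.

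We first construct an unscaled instance. Split $x=(x_1,\dots,x_T)$ into $T$ parts, each of dimension at least $C(d+\log T)$. In each part place an independent block $(u_i,p_i,Q_i)$, using a uniformly random isometric embedding. Take $d$ proportional to $\kappa$, and take $k$ from Theorem 5.1.

If $\kappa$ is too small for Sections 4 and 5, take $d=k=1$ and $Q_i=0$ instead. Proposition 4.1 then remains true, except for its lower bound on $\|Q\|$, which is not used below. In either case $k\ge c\kappa$.

Fix $C^\infty$ functions $\beta,R,\alpha$ as follows.

* $\beta=0$ on $(-\infty,\frac14]$, $\beta$ is strictly increasing on $[\frac14,\frac12]$, and $\beta=1$ on $[\frac12,\infty)$.
* $R=0$ on $[0,1]$, $0\le R'\le1$, and $R'=1$ on $[2,\infty)$.
* $\alpha=0$ on $[0,\frac12]$, $0\le\alpha'\le2$, $\alpha'=2$ on $[\frac34,4]$, and $\alpha'=0$ on $[5,\infty)$. In particular $0\le\alpha\le9$.

Put $\omega_i(z)=(u_i^Tz)^2/|z|^2$, with $\omega_i(0)=0$, and define

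$$\begin{aligned}
W_i(z)&=R(|z|)-\beta(\omega_i(z))\,\alpha(|u_i^Tz|),\\
D_i(z)&=1-\beta(\omega_i(z))\,\beta(|z|^2/32),\\
G_i(x)&=\Big[1-\beta\Big(\sum_{j<i}D_j(x_j)\Big)\Big]\Big[1-\beta(|x_i|^2/16)\Big].
\end{aligned}$$

The function $D_i$ vanishes once $x_i$ has moved far enough along $\pm u_i$. The factor $G_i$ switches block $i$ on after the earlier blocks have been completed, and later switches it off. This lets all blocks share the same $m$ components.

With an absolute constant $K$ fixed in the proof of Lemma 6.3, set

$$\begin{aligned}
\Phi(x)&=\sum_iG_i(x)\big(p_i(x_i),Q_i(x_i)\big),\\
F(x)&=\Big(9KT+3+K\sum_iW_i(x_i),\ 0\Big)+\Phi(x).
\end{aligned}\tag{6.1}$$

The theorem rests on three lemmas about (6.1), which we prove afterwards.

**Lemma 6.3.** The map $F$ is $C^\infty$, its first component is positive, and $f$ has bounded level sets. For an absolute constant $C_1\ge1$,

$$f(0)\le C_1T,\qquad h(F'(x)s)\le C_1\sqrt T|s|,\qquad h(F^{(j)}(x)[s,\dots,s])\le C_1|s|^j\quad(j=2,3).$$

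**Lemma 6.4.** Suppose that $x_T$ does not hit block $T$. For every $\delta\in(0,1]$, some point within distance $\delta$ of $x$ has value at most $f(x)-\delta^2/1280$.

**Lemma 6.5.** Suppose that a deterministic algorithm makes fewer than $kT/2$ queries. With probability at least $4/5$, none of them hits block $T$.

*Proof of Theorem 6.2.* Put

$$r=1280C_1\varepsilon/\rho,\qquad \mu=1280\varepsilon r^2,\qquad T=\lfloor\Delta/(C_1\mu)\rfloor,$$

so that $cT_*\le T\le T_*$. Replace $F$ by $x\mapsto\mu F(x/r)$. By Lemma 6.3, this map lies in $\mathcal F(\Delta,\rho)$ and satisfies the additional bounds.

Consider a point $x$ for which $x_T/r$ does not hit block $T$. By Lemma 6.4, every ball of radius $\delta\le r$ about $x$ contains a point whose value is lower by at least $\varepsilon\delta^2$. Since $r\ge\varepsilon/\rho$, condition (2.1) fails for every admissible $\delta$. Lemma 6.5 and $k\ge c\kappa$ complete the proof. □

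*Proof of Lemma 6.3.* The functions $W_i$ and $D_i$ are constant on $|z|\le1/2$ and smooth everywhere. Their derivatives of orders 1 to 3 are bounded. The bounds do not depend on the dimension, because a derivative at $z$ along $s$ is computed in the span of $u_i,z,s$.

For $j=2,3$ we have $\sum_i|s_i|^j\le|s|^j$. Hence the second and third derivatives of $\sum_iW_i(x_i)$ and of $\Sigma_i(x)=\sum_{j<i}D_j(x_j)$ are bounded by absolute constants. The gradient of the first sum has norm at most $C\sqrt T$.

A nonnegative function $D$ with Hessian bounded by $C$ satisfies $|\nabla D|^2\le2CD$. Thus $|\nabla\Sigma_i|^2\le C$ wherever $\Sigma_i\le1/2$. The support of $G_i$ lies in the closed set

$$\{x:\ \Sigma_i(x)\le1/2,\ |x_i|^2\le8\}.$$

With Proposition 4.1(a), this shows that each term of $\Phi$ has derivatives up to order 3 bounded by an absolute constant.

These closed sets are pairwise disjoint, since $|x_i|^2\le8$ implies $D_i(x_i)=1$. The same bounds therefore hold for $\Phi$. In particular, $h(\Phi(x)-\Phi(x'))\le L_0|x-x'|$ for an absolute constant $L_0$. We fix $K=10(L_0+1)$.

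Finally, $W_i\ge-9$, and the first component of $\Phi$ is at least $-2$. So the first component of $F$ is at least 1. It tends to infinity with $|x|$, and $f(0)=9KT+3$. □

*Proof of Lemma 6.4.* Let $\xi$ be the field (4.5) for block $i$. We first show that

$$W_i'(z;\xi(z))\le\begin{cases}0&\text{if }0<|z|<2,\\-1/10&\text{if }|z|\ge2\text{ and }D_i(z)\ne0.\end{cases}\tag{6.2}$$

In the first case of (4.5), $t$ stays fixed and $\omega_i$ does not decrease. The derivative is therefore at most $-R'(|z|)|y|/|z|\le-R'(|z|)/10$.

In the second case, $\beta(\omega_i)=1$ near $z$, and the derivative equals $R'(|z|)|t|/|z|-\alpha'(|t|)$. This is nonpositive if $|z|\le1$. It is at most $-1$ if $1<|z|\le4$, because then $3/4\le|t|\le4$. If $|z|>4$, then $D_i(z)=0$. This proves (6.2).

Now let $x'$ minimize $f(\cdot)+\frac{\delta}{320}|\cdot-x|$ over the closed ball of radius $\delta$ about $x$. If $|x'-x|\ge\delta/4$, then $x'$ is the required point. Otherwise $x'$ is interior, $f(x')\le f(x)$, and

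$$f'(x';s)\ge-\frac\delta{320}|s|\quad\text{for all }s.\tag{6.3}$$

The zero set of $D_T$ is $\{\omega_T\ge1/2,\ |z|\ge4\}$. Its distance from $x_T$ is at least $4\sin15^\circ>1$, so $D_T(x_T')\ne0$. Let $i$ be the first index with $D_i(x'_i)\ne0$.

If $|x_i'|\ge2$, then moving the $i$th part along $\xi$ gives a directional derivative of at most $-K/10+L_0=-1$. This contradicts (6.3). Hence $|x_i'|<2$.

Let the $i$th part range over $|z|<2$, with the other parts of $x'$ fixed. Then $G_i=1$ and every other $G_j$ vanishes, so

$$f=\text{constant}+KW_i(z)+q_i(z).$$

Proposition 4.1(c), (6.2) and (6.3) now give $|x_i'|\le\delta/4$.

Obtain $x''$ from $x'$ by replacing $x_i'$ with $\frac\delta2u_i$. Then $|x''-x|\le\delta$. Since $W_i=0$ on $|z|\le1/2$, Proposition 4.1(b) gives

$$f(x'')-f(x')\le-\frac{\delta^2}{20}+\frac{\delta^2}{64}<-\frac{\delta^2}{1280}.\qquad\square$$

*Proof of Lemma 6.5.* Define $F^{[i]}$ from (6.1) by replacing $W_j$ with $R(|\cdot|)$ for $j\ge i$, and deleting the terms of $\Phi$ with $j>i$. Thus $F^{[T+1]}=F$. The map $F^{[i]}$ depends only on the first $i-1$ blocks and on the embedding and tensor $A$ of block $i$.

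Near a vector that does not hit block $j$, we have $W_j=R(|\cdot|)$ and $D_j=1$. Consequently,

$$F=F^{[i]}\text{ near }x\quad\text{whenever }x\text{ hits no block }j\ge i.\tag{6.4}$$

Consider an auxiliary run that starts in stage 1. A query issued in stage $i$ is answered using $F^{[i]}$ if it does not hit block $i$. If it does, it is answered using $F^{[i+1]}$, and stage $i+1$ begins. Call a query issued in stage $i$ *premature* if it hits some block $j>i$. By (6.4), the auxiliary and true runs agree until the first premature query.

The queries issued before stage $j$ depend only on the first $j-1$ blocks. They are independent of $u_j$, which is uniform on a sphere of dimension at least $C(d+\log T)-1$. Apply Proposition 2.3(c) and take a union bound over at most $kT^2$ pairs of a query and a block. For $C$ large enough, a premature query occurs with probability at most $1/10$.

Extend the algorithm arbitrarily beyond its last query. Let $\ell_i\ge1$ be the number of queries issued in stage $i$, with $\ell_i=\infty$ if that stage is never completed. We claim that $\mathbb P(\ell_i<k)\le1/20$.

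This is trivial if $k=1$. Otherwise, condition on the first $i-1$ blocks and on the embedding of block $i$. Each query answered using $F^{[i]}$, including the one that opens the stage, is simulated by one round of the game of Section 5. If $\ell_i<k$, one of the first $k$ rounds is a hit. Theorem 5.1 proves the claim.

By Markov's inequality, with probability at least $9/10$ at least $T/2$ stages have $\ell_i\ge k$. In that case, fewer than $kT/2$ queries cannot complete stage $T$. If in addition no query is premature, the true run never hits block $T$. □

## 7 Summary and Concluding Remarks

For $h(y_0,y)=|y_0|+\|y\|_p$ with $1\le p\le2$, small $\varepsilon$ and large $n$, finding an $\varepsilon$-approximate local minimizer takes $\Theta(m\Delta\rho^2/\varepsilon^3)$ queries. The examples have convex $h$, smooth $F$ and bounded level sets, so they lie within the setting of the source paper. Strengthening its conclusion from stationarity to approximate local minimality thus costs, in the worst case, as much as recomputing every component Hessian at each iteration. The proofs remain valid if a query returns all derivatives of $\lambda^TF$ at the query point, since (6.4) holds on a neighborhood and the game reveals all of $\lambda^TQ$.

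The result has two limits. Our saddle points have many multipliers, so the bounds do not apply to classes on which a uniform nondegeneracy condition makes the multiplier unique. For $p>2$, we have not closed the gap between $\kappa$ and $m$. It is widest for the maximum norm, where our lower bound gives only the factor $\log m$.

## References

The *source paper* is the report on the General Trust-Region Algorithm for regular locally Lipschitz composite functions described in Section 1; see its Sections 3, 6 and 7.

E. Candès and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.

C. Cartis, N. Gould and Ph. Toint (2011). On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.* 21.

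C. Cartis, N. Gould and Ph. Toint (2020). Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802.

Q. Chen et al. (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

D. Davis, M. Díaz and D. Drusvyatskiy (2022). Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. *SIAM J. Optim.* 32.

M. El Hallabi and R. Tapia (1993). A global convergence theory for arbitrary norm trust-region methods for nonlinear equations. Technical report, Rice University.

T. Figiel, J. Lindenstrauss and V. Milman (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.

R. Fletcher (1982). A model algorithm for composite nondifferentiable optimization problems. *Math. Program. Study* 17.

O. Hinder and Y. Ye (2018). Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404.

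A. Ioffe (1979). Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. *SIAM J. Control Optim.* 17.

K. Murty and S. Kabadi (1987). Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39.

Yu. Nesterov and B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.

M. Powell (1983). General algorithms for discrete nonlinear approximation calculations. In *Approximation Theory IV*, Academic Press.

M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

Y. Yuan (1984). An example of only linear convergence of trust region algorithms for non-smooth optimization. *IMA J. Numer. Anal.* 4.

F. Zhang et al. (2026). Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771.
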